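# Projections, Symmetries and the Minimal Images of Factored Markov Decision Processes

Claude

*Autonomous unpublished manuscript*

## Abstract

Every group of symmetries of a Markov decision process (MDP) yields a reduced model, but a reduced model need not come from a group. We prove a converse for factored MDPs with local controls and generic transition tables. Each variable must depend on its own previous value. The dependency structure, the sharing of tables and the reward are otherwise arbitrary. We show that a homomorphism can only discard some variables and pass to the orbits of a permutation group on the rest.

This holds for all homomorphisms when each of the $n$ variables has $\lceil\log_2 n\rceil$ bits of local action. For Boolean variables with two local actions, it holds for all homomorphisms that respect independently randomized policies. For dynamic Bayesian networks, under a mild condition on directed cycles, the minimal image is given by the automorphism group of the network and its reward. Equivalence of states can then be decided in time quasipolynomial in the factored description.

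## 1 Introduction

Model minimization replaces an MDP by a smaller one from which its solutions can be recovered [8]. Ravindran and Barto [18] expressed this in terms of homomorphisms and proved that every group of automorphisms gives a homomorphic image. They noted that the converse is false, but that the image given by the full symmetry group is often minimal all the same. They left structured state spaces for later work.

The gap between the two kinds of reduction matters most for structured state spaces. Symmetries can often be read from a compact description, whereas finding the minimal model of a factored MDP is NP-hard [10]. We would like to know what is lost by looking only for symmetries.

As an illustration, place six machines on a ring. Each is up or down, failures spread between neighbours, and a controller decides how to service each machine. Rotations and reflections reduce the 64 states to 13. A homomorphism is allowed to do far more than rotate or reflect. It may merge any states with the same aggregate behaviour, and it may recode the actions differently in every state. Nothing in the definition forces it to pair the machines of one state with those of another.

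We show that, with generic tables and enough local control, such a pairing always exists, and the pairings form a group. The only reductions are then two familiar ones: dropping irrelevant variables [5] and identifying permuted states. This has three consequences.

1. The partition of the exponentially many states always has a polynomial-size description, and partition refinement finishes in $O(n)$ rounds.
2. For network models, deciding equivalence in the minimal image is polynomially equivalent to graph isomorphism on the factored description.
3. On a connected undirected network of bounded degree with a nonconstant state reward, every such reduction leaves exponentially many states.

Section 2 fixes notation and Section 3 reviews earlier work. Section 4 proves the classification, and Section 5 identifies the group for network models. Section 6 gives two examples that mark the limits of the result. Section 7 varies the hypotheses, and Section 8 states what remains open.

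## 2 Basics and Notation

### 2.1 Factored Markov Decision Processes

Let $V$ be a set of $n$ *variables* with values in $\Sigma=\{0,\dots,q-1\}$, where $q\ge2$. The state set is $S=\Sigma^V$. We write $x^{v\leftarrow\beta}$ for the state $x$ with $x_v$ replaced by $\beta$. For $I\subseteq V$, the state $1_I$ is 1 on $I$ and 0 elsewhere.

There is a finite set of *contexts*. Each context $c$ has a value $\mathrm{val}(c)\in\Sigma$ and a finite nonempty set $A_c$ of *local actions*. In state $x$, variable $v$ is in context $\tau_v(x)$. The functions $\tau_v$ are arbitrary, subject to

$$\mathrm{val}(\tau_v(x))=x_v .$$

A *table* $\theta$ assigns to each $c$ and $a\in A_c$ a probability vector $\theta(c,a)$ on $\Sigma$, called a *row*. An action in state $x$ is a tuple $a\in\prod_v A_{\tau_v(x)}$, and

$$P(x,a,y)=\prod_{v\in V}\theta(\tau_v(x),a_v)(y_v).$$

The reward $R(x,a)$ is arbitrary. We call the resulting MDP $\mathcal M$. Variables in the same context share rows, which is how identical components are modelled. Let $m_c$ be the largest number of variables that are in context $c$ in any one state.

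The table is *generic* if the numbers $\theta(c,a)(\alpha)$ with $\alpha\neq0$ are algebraically independent over $\mathbb Q$. Almost every table is generic.

The actions above are *pure*. A *mixed action* $t$ draws each $a_v$ independently from a distribution $t_v$. The next state then has a product distribution $\mu(x,t)$, with factors

$$\mu_v(x,t)=\sum_a t_v(a)\,\theta(\tau_v(x),a).$$

For any family $\mu=(\mu_v)$ of real vectors, each with coordinate sum one, and any $\varphi:S\to\mathbb R$, put

$$E_\mu\varphi=\sum_{y\in S}\varphi(y)\prod_v\mu_v(y_v).$$

### 2.2 Homomorphisms and stable partitions

For partitions of $S$, we write $B\ge B'$ when $B$ is coarser than or equal to $B'$. Let $F(B)$ be the algebra of real functions that are constant on the blocks of $B$. Let $T_B(x,t)$ be the vector of probabilities of entering the blocks of $B$ from $x$ under $t$.

An *MDP homomorphism* [18] consists of a surjection $f$ on states and surjections $g_x$ on actions. The reward of $(x,a)$ and its probabilities of entering the fibres of $f$ must equal the reward and transition probabilities of $(f(x),g_x(a))$. The fibres of $f$ form its *state partition*. Thus $B$ is the state partition of a homomorphism exactly when the set

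$$\{(R(x,a),T_B(x,a)) : a \text{ an action in } x\}\tag{1}$$

depends only on the block of $x$. The coarsest such partition gives the states of the *minimal image*.

A homomorphism *respects independent play* if the set of distributions on abstract actions obtained by applying $g_x$ to mixed actions depends only on $f(x)$. In other words, if independent local controllers can carry out an abstract decision in one state of a block, they can do so in every state of that block.

**Definition:** $B$ is *pure-stable* if the set of vectors $T_B(x,t)$, with $t$ ranging over pure actions, depends only on the block of $x$. It is *mixed-stable* if the same holds with $t$ ranging over mixed actions.

The state partition of any homomorphism is pure-stable. If the homomorphism respects independent play, its state partition is also mixed-stable. Stability makes no reference to the reward.

### 2.3 Orbit partitions

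A permutation $\sigma$ of $U\subseteq V$ acts on families indexed by $U$ through $(\sigma z)_{\sigma v}=z_v$. It acts on states by leaving the other coordinates fixed. For $G\le\mathrm{Sym}(U)$, let $B(U,G)$ be the partition in which $x$ and $x'$ share a block when $x'|_U\in G\,x|_U$.

Given any partition $B$, let $U_B$ be the set of variables $v$ such that some two states differing only at $v$ lie in different blocks. The block of $x$ depends only on $x|_{U_B}$, since the other coordinates can be changed one at a time. Let $G_B$ be the group of permutations of $U_B$ that map every block to itself, and put $\mathrm{Orb}\,B=B(U_B,G_B)$. Then $B\ge\mathrm{Orb}\,B$.

## 3 Related Work

Boutilier and Dearden [5] reduce factored MDPs by dropping variables that cannot affect the reward. Dean and Givan [8] place this within model minimization. Givan, Dean and Greig [10] develop the theory and prove the NP-hardness mentioned above.

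Ravindran and Barto [18] add state-dependent recoding of actions and symmetry groups. Ravindran [17] constructs homomorphisms of factored MDPs from projections and permutations of features, and van der Pol et al. [21] build known symmetries into policy networks. These works show that certain constructions give homomorphisms. We show when there are no others. Joosten and Küfer [12] obtain further reductions by reshaping the reward. Our classification applies to the reshaped model too, because it does not depend on the reward.

Finding symmetries is polynomially equivalent to graph isomorphism, both for enumerated MDPs [15] and for the structural symmetries of planning tasks [19]. Those results do not say whether the resulting quotient is minimal. Likewise, automorphisms of a contact graph are known to lump epidemic and related processes on it [20, 22]. We know of no earlier converse that covers arbitrary networks.

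Emerson, Havlicek and Trefler [9] introduced *virtual symmetry*, the condition under which the orbits of a given group form a bisimulation even though the group does not preserve transitions. We borrow that notion. Here no group is given in advance. The closest combinatorial work is by Buchwalder [6], who studies regular partitions of a power set and shows that they need not be orbit partitions. Our Example 2 is a variant of his construction.

Several tools in our proof are standard. The use of generic tables follows the measure-zero argument for faithfulness in Bayesian networks [14]. Lemma 2 combines the carré du champ identity [4] with noise operators and influences [16].

## 4 Homomorphisms and orbit partitions

In this section and the next, the table is generic and we work in one of two settings.

- **Pure setting.** Every context has $|A_c|\ge m_c$. Actions are pure, "stable" means pure-stable, and all homomorphisms are considered.
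- **Mixed setting.** Every context has $|A_c|\ge\min(q,m_c)$. Actions are mixed, "stable" means mixed-stable, and homomorphisms are required to respect independent play.

Since $m_c\le n$, the first setting needs at most $\lceil\log_2n\rceil$ bits of action per variable. For Boolean variables the second needs one bit. A context that is never shared needs no control in either setting.

**Definition:** A pair $(U,G)$ is a *virtual symmetry* if $x'|_U\in G\,x|_U$ implies $\tau(x')|_U\in G\,\tau(x)|_U$ for all states $x,x'$.

**Theorem 1:** (*Classification*) In either setting, a partition $B$ is stable if and only if $B=B(U,G)$ for a virtual symmetry $(U,G)$. In particular, whatever the reward, the state partition of every homomorphism has this form.

We derive this from a statement about arbitrary partitions. Let $\mathrm{Ref}\,B$ be obtained by splitting each block of $B$ according to the set $\{T_B(x,t)\}_t$. This is one round of partition refinement. It is monotone in $B$, and $B$ is stable exactly when $\mathrm{Ref}\,B=B$.

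**Theorem 2:** (*Four rounds*) Let $B$ be any partition of $S$ and let $U=U_B$. In either setting, if $x$ and $x'$ share a block of $\mathrm{Ref}^4B$, then $\tau(x')|_U=\sigma\,\tau(x)|_U$ for some $\sigma\in G_B$. Consequently

$$B\ \ge\ \mathrm{Orb}\,B\ \ge\ \mathrm{Ref}^4B .$$

The first three rounds reveal how many variables of $U$ hold each value. In the fourth, the distribution of these counts forces a bijection between variables, and this bijection must preserve every block.

### 4.1 Counting the relevant variables

The two lemmas of this subsection use genericity but no assumption on the number of actions. Let $\kappa=(\kappa_\alpha)_{\alpha\in\Sigma}$ be a family of vectors in $\mathbb R^\Sigma$, each with sum one. Define

$$(N_\kappa\varphi)(x)=\sum_y\varphi(y)\prod_v\kappa_{x_v}(y_v).$$

**Lemma 1:** For every partition $B$ and every $\kappa$, the operator $N_\kappa$ maps $F(B)$ into $F(\mathrm{Ref}\,B)$.

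**Proof:** By linearity we may take $\varphi$ to be the indicator of a block. Let $x,x'$ share a block of $\mathrm{Ref}\,B$. The maximum of $E_{\mu(x,t)}\varphi$ over actions $t$ equals the corresponding maximum at $x'$. The expectation is affine in each $t_v$, so the two maxima are attained at pure actions $a$ and $a'$. Hence

$$\sum_y\varphi(y)\prod_v\theta(\tau_v(x),a_v)(y_v)=\sum_y\varphi(y)\prod_v\theta(\tau_v(x'),a'_v)(y_v).$$

Eliminate entry 0 of each row, using the fact that the row sums to one. We get a polynomial equation with integer coefficients in algebraically independent numbers, so it holds identically. Now substitute $\kappa_{\mathrm{val}(c)}$ for every row of context $c$. The result is $N_\kappa\varphi(x)=N_\kappa\varphi(x')$. □

The *census* of $x$ on $U$ is the vector of counts $|\{v\in U:x_v=\delta\}|$, for $\delta\in\Sigma$.

**Lemma 2:** The census on $U_B$ is constant on the blocks of $\mathrm{Ref}^3B$.

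**Proof:** Write $F_j=F(\mathrm{Ref}^jB)$, so that $F_0\subseteq F_1\subseteq\cdots$. If $\kappa$ depends polynomially on a parameter $s$ and $\varphi\in F_j$, then by Lemma 1 every coefficient of the polynomial $N_\kappa\varphi$ lies in $F_{j+1}$.

*First round.* Let $e_\alpha$ be the unit vectors of $\mathbb R^\Sigma$, and fix $\alpha\ne\beta$. Take $\kappa_\alpha=(1-s)e_\alpha+se_\beta$, and $\kappa_\delta=e_\delta$ for $\delta\neq\alpha$. The coefficient of $s$ in $N_\kappa\varphi$ is

$$L_{\alpha\beta}\varphi(x)=\sum_{v:\,x_v=\alpha}\big(\varphi(x^{v\leftarrow\beta})-\varphi(x)\big).$$

So $L_{\alpha\beta}$ maps $F_j$ into $F_{j+1}$. For $\varphi\in F_0$ put

$$D_v(x)=\big(\varphi(x^{v\leftarrow\beta})-\varphi(x^{v\leftarrow\alpha})\big)^2 ,$$

which does not depend on $x_v$. Expanding the square gives

$$L_{\alpha\beta}(\varphi^2)-2\varphi\,L_{\alpha\beta}\varphi=\sum_{v:\,x_v=\alpha}D_v(x).$$

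Subtract the same identity with $\alpha$ and $\beta$ exchanged. With $\chi=e_\alpha-e_\beta$, we find that $F_1$ contains

$$\psi(x)=\sum_v\chi(x_v)D_v(x).$$

*Second round.* Let $u$ be the uniform probability vector, and fix $\delta\in\Sigma$. Take $\kappa_\delta=u+s\chi/2$, and let all other vectors of $\kappa$ equal $u$. The coefficient of $s$ in $N_\kappa\psi(x)$ is

$$\sum_{w:\,x_w=\delta}\ \sum_v\ \frac{1}{2q^{\,n-1}}\sum_y\chi(y_w)\chi(y_v)D_v(y).$$

A term with $v\ne w$ vanishes on summing over $y_v$. A term with $v=w$ equals the mean of $D_v$ over $S$, because $\chi^2$ has coordinate sum 2. Add these functions over all block indicators $\varphi$ of $B$ and all pairs $\alpha\neq\beta$. It follows that $F_2$ contains a function

$$H(x)=\sum_{v:\,x_v=\delta}\omega_v ,$$

where $\omega_v>0$ for $v\in U_B$ and $\omega_v=0$ otherwise.

*Third round.* For each value $\lambda$ of $H$, let $I_\lambda\in F_2$ be the indicator of $H=\lambda$. Choose any $\beta\ne\delta$. Then

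$$-\sum_\lambda I_\lambda(x)\,L_{\delta\beta}I_\lambda(x)=\big|\{v:x_v=\delta,\ H(x^{v\leftarrow\beta})\ne H(x)\}\big|=\big|\{v\in U_B:x_v=\delta\}\big| .$$

The left side lies in $F_3$, and $\delta$ was arbitrary. □

### 4.2 From counts to permutations

**Definition:** A product distribution $\mu$ is *free* if the $n(q-1)$ numbers $\mu_v(\alpha)$ with $\alpha\ne0$ are algebraically independent over $\mathbb Q$. An action $t$ in state $x$ is *free* if $\mu(x,t)$ is free.

**Lemma 3:** In the pure setting every state has a free action. In the mixed setting the free actions are dense among the actions of every state.

**Proof:** In the pure setting, give distinct local actions to variables in the same context. All variables then use different rows of a generic table.

In the mixed setting, fix $x$ and drop one coordinate from each probability vector. The map $(t,\theta)\mapsto\mu(x,t)$ is then polynomial with integer coefficients. As $t$ and $\theta$ both vary, it attains every product distribution. To see this, treat each context $c$ separately.

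- If $|A_c|\ge m_c$, give its variables distinct pure actions and choose those rows as desired.
- If $|A_c|\ge q$, let its rows include all unit vectors and choose the $t_v$ as desired.

A nonzero rational polynomial in $\mu$ therefore pulls back to a nonzero rational polynomial in $(t,\theta)$. For our generic $\theta$, almost every $t$ makes the coordinates of $(t,\theta)$ algebraically independent. Each such $t$ is free. □

**Lemma 4:** Let $\mu$ and $\mu'$ be product distributions with $\mu$ free. Suppose that the census on $U$ has the same law under both. Then there is $\sigma\in\mathrm{Sym}(U)$ with $\mu'_{\sigma v}=\mu_v$ for all $v\in U$. Moreover, $\sigma C=C$ for every set $C\subseteq S$ that depends only on the coordinates in $U$ and has the same probability under $\mu$ and $\mu'$.

**Proof:** The generating functions of the census agree:

$$\prod_{v\in U}\sum_\alpha\mu_v(\alpha)z_\alpha=\prod_{v\in U}\sum_\alpha\mu'_v(\alpha)z_\alpha .$$

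By unique factorization, the linear factors agree up to order and scaling. Each has coefficient sum one, so they agree up to order. This gives $\sigma$.

If $Y$ has law $\mu$, then $\sigma Y$ has law $\mu'$ on the coordinates in $U$. For the indicator $\varphi$ of $C$ we get

$$E_\mu(\varphi\circ\sigma-\varphi)=E_{\mu'}\varphi-E_\mu\varphi=0 .$$

The left side is an integer polynomial in the numbers $\mu_v(\alpha)$ with $\alpha\ne0$. Since $\mu$ is free, this polynomial vanishes identically. Evaluating it at the point mass on any state $y$ gives $\varphi(\sigma y)=\varphi(y)$. □

**Proof of Theorem 2:** Let $t$ be a free action in $x$. Some action $t'$ in $x'$ gives the same probabilities to the blocks of $\mathrm{Ref}^3B$. That partition refines $B$ and, by Lemma 2, determines the census on $U$. Lemma 4 therefore gives $\sigma\in G_B$ with

$$\mu_{\sigma v}(x',t')=\mu_v(x,t)\qquad(v\in U).\tag{2}$$

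In the pure setting both sides of (2) are rows. Different rows of a generic table are unequal, so $\tau_{\sigma v}(x')=\tau_v(x)$.

In the mixed setting put $\ell(c)=\min_a\theta(c,a)(1)$. By (2),

$$\ell(\tau_{\sigma v}(x'))\le\mu_v(x,t)(1)\qquad(v\in U).$$

Let $t$ tend, through free actions, to a pure action that attains the minimum at every variable. Pass to a subsequence on which $\sigma$ is constant. In the limit,

$$\ell(\tau_{\sigma v}(x'))\le\ell(\tau_v(x))\qquad(v\in U).\tag{3}$$

Exchanging $x$ and $x'$ shows that $\sum_{v\in U}\ell(\tau_v(x))\le\sum_{v\in U}\ell(\tau_v(x'))$. So every inequality in (3) is an equality. For a generic table $\ell$ is injective, and again $\tau_{\sigma v}(x')=\tau_v(x)$.

In both settings, applying $\mathrm{val}$ gives $x'|_U=\sigma\,x|_U$. Hence $\mathrm{Orb}\,B\ge\mathrm{Ref}^4B$. □

**Proof of Theorem 1:** If $B$ is stable, then $\mathrm{Ref}^4B=B$. Theorem 2 shows that $B=B(U_B,G_B)$ and that this pair is a virtual symmetry.

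Conversely, let $(U,G)$ be a virtual symmetry, and let $x,x'$ share a block of $B(U,G)$. Choose $\sigma\in G$ with $\tau(x')|_U=\sigma\,\tau(x)|_U$. Given an action $t$ in $x$, put $t'_{\sigma v}=t_v$ for $v\in U$ and choose $t'$ arbitrarily elsewhere. The two next-state laws on $U$ differ by $\sigma$, so they give each block the same probability. □

*Note:* For fixed contexts and action sets, the tables for which the conclusion of Theorem 1 fails form a semialgebraic set, by the Tarski–Seidenberg theorem. This set has measure zero, so it lies in the zero set of a nonzero polynomial. The classification therefore holds on an open dense set of tables, including the rational tables in that set.

### 4.3 Consequences for minimization

The basic minimization algorithm starts from $B_0=\{S\}$. It obtains $B_{j+1}$ by splitting the blocks of $B_j$ according to the set (1), using mixed actions and expected rewards in the mixed setting. Without our hypotheses it can need $2^n-1$ rounds, as it does for a deterministic binary counter with one rewarded state.

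**Corollary 1:** In either setting:

1. Every stable partition is specified by a subset of $V$ and fewer than $3n/2$ permutations.
2. For every reward, the algorithm reaches its final partition within $13n+4$ rounds.

**Proof:** A strictly monotone chain of subgroups of $\mathrm{Sym}(V)$ has fewer than $3n/2$ steps [7]. Adding generators one at a time proves the first claim.

For the second, let $\hat G_j$ be the group of permutations of $V$ that fix every block of $B_j$. The sets $U_{B_j}$ increase and the groups $\hat G_j$ decrease, so this pair changes fewer than $5n/2$ times. The pair determines $\mathrm{Orb}\,B_j$. Hence $\mathrm{Orb}\,B_j=\mathrm{Orb}\,B_{j+5}$ for some $j\le 25n/2$. By Theorem 2 and monotonicity,

$$\mathrm{Orb}\,B_j\ge\mathrm{Ref}^4B_j\ge B_{j+4}\ge B_{j+5}\ge\mathrm{Orb}\,B_{j+5}.$$

So $B_{j+4}=B_{j+5}$. □

## 5 Automorphisms and Minimal Images

We now show that, for the usual ways of specifying contexts, virtual symmetries are true symmetries.

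**Definition:** A *network* consists of a type for each variable and irreflexive relations $E_1,\dots,E_p$ on $V$. We call $u$ a *parent* of $v$ if $(u,v)$ belongs to some $E_i$. In a *network MDP*, the context of $v$ consists of its type, its value and the counts

$$\big|\{u:(u,v)\in E_i,\ x_u=\alpha\}\big|\qquad(1\le i\le p,\ \alpha\in\Sigma).$$

Local action sets depend only on the type. The reward is

$$R(x,a)=r(x)-\sum_v\mathrm{cost}(\mathrm{type}(v),a_v),$$

where $r$ is arbitrary.

An epidemic on an undirected graph uses one symmetric relation. A dynamic Bayesian network with shared tables uses $E_i$ to link each variable to its $i$-th parent other than itself.

An arc of $E_i$ is *one-way* if its reverse is not in $E_i$. We call the network *legible* if $q\ge3$, or if each $E_i$ satisfies at least one of the following conditions.

1. Its one-way arcs contain no directed cycle. This covers symmetric relations and acyclic relations.
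2. Its in-degrees are at most one, and it has no directed cycle of length 3, 4 or 5.

Let $U^*$ be the smallest set that contains the variables on which $r$ depends and is closed under taking parents. Let $G^*$ be the group of permutations of $U^*$ that preserve $r$, the types and each relation $E_i$ restricted to $U^*$.

**Theorem 3:** For a legible network MDP in either setting, the coarsest state partition of a homomorphism is $B(U^*,G^*)$. In the pure setting with $U^*=V$, the minimal image and the $\mathrm{Aut}\,\mathcal M$-reduced image have the same states.

**Proof:** Suppose $x'|_{U^*}=\sigma\,x|_{U^*}$ with $\sigma\in G^*$. Permuting local actions by $\sigma$ gives a bijection from the actions in $x$ to those in $x'$. It preserves rewards, probabilities of blocks of $B(U^*,G^*)$, and independence. Taking the pairs in (1) as abstract actions, we obtain a homomorphism with this state partition that respects independent play.

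Now let $B=B(U,G)$ be the state partition of any homomorphism, with $(U,G)$ a virtual symmetry. The function $r$ is constant on blocks, since it differs from $\max_aR(x,a)$ by a constant. The multiset $\{\tau_v(x):v\in U\}$ is also constant on blocks.

*$U$ is closed under parents.* Suppose $(u,v)\in E_i$ with $u\notin U$ and $v\in U$. Changing $x_u$ from 0 to 1 leaves the block unchanged. But it increases the total, over $U$, of the counts of $E_i$-parents with value 1. This is a contradiction.

*$G$ preserves the network on $U$.* Fix $\sigma\in G$ and one relation $E$, restricted to $U$. Let $e^{\alpha\beta}(x)$ count its arcs from a variable with value $\alpha$ to a variable with value $\beta$. The multiset of contexts determines this count, so it is $G$-invariant.

The states $1_{\{v\}}$ show that $\sigma$ preserves types and in-degrees. If $q\ge3$, evaluate $e^{12}$ at the state with $x_u=1$, $x_v=2$ and zeros elsewhere. This shows that $\sigma$ preserves $E$.

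Let $q=2$. The values $e^{11}(1_{\{u,v\}})$ show that $G$ preserves the undirected multigraph underlying $E$. Hence $\sigma^{-1}E$ arises from $E$ by reversing a set of one-way arcs. In-degrees are unchanged, so equally many arcs of this set enter and leave each vertex. If the set is nonempty, it contains a directed cycle

$$Z:\quad v_0\to v_1\to\cdots\to v_{k-1}\to v_0,\qquad k\ge3 .$$

Condition 1 excludes this. Under condition 2 we have $k\ge6$, and $Z$ is the only cycle in its component of the multigraph.

Put $y=1_{\{v_0,v_1,v_3\}}$. By virtual symmetry, $\tau(\sigma y)|_U=\rho\,\tau(y)|_U$ for some $\rho\in G$. Then $\sigma^{-1}\rho$ fixes $y$ and preserves the multigraph, so it acts on $Z$ as a rotation or reflection. The gaps $1$, $2$ and $k-3$ between the marked vertices are distinct, so it fixes $Z$ pointwise. Therefore $\tau_{\sigma v_4}(\sigma y)=\tau_{v_4}(y)$.

However, the $E$-parent of $v_4$ is $v_3$, which has value 1 in $y$. The $E$-parent of $\sigma v_4$ is $\sigma v_5$, which has value 0 in $\sigma y$. This contradiction shows that $\sigma$ preserves $E$.

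*Conclusion.* The set $U$ contains the variables on which $r$ depends and is closed under parents, so $U\supseteq U^*$. Each element of $G$ preserves $r$ and the network on $U$. It therefore preserves $U^*$ and restricts to an element of $G^*$. Thus $B(U^*,G^*)\ge B$.

Finally, suppose that $U^*=V$ in the pure setting. Then $G^*$ acts by automorphisms of $\mathcal M$, and the orbits of $\mathrm{Aut}\,\mathcal M$ form the state partition of a homomorphism [18, Theorem 6]. The two orbit partitions are therefore equal. □

**Corollary 2:** Under the hypotheses of Theorem 3:

1. Let $r$ be given as a sum of explicit rational tables. Given the network, these tables and two states, deciding whether the states share a block of the coarsest partition is polynomially equivalent to graph isomorphism. It can be done in quasipolynomial time.
2. Suppose that the network is one connected undirected graph with degrees at most $\Delta$, where $\Delta\ge4$, and that $r$ is not constant. Then every homomorphic image has at least $2^{c_0n/\Delta}/n$ states, for an absolute constant $c_0>0$.

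**Proof:** (1) The function $r$ has a unique expansion in the monomials $\prod_{v\in I}[x_v=\alpha_v]$ with all $\alpha_v\neq0$. It can be computed table by table in polynomial time, and together with the network it yields $U^*$. A permutation preserves $r$ exactly when it preserves the coefficients of this expansion.

To the network on $U^*$, add a vertex for each monomial that occurs, coloured by its coefficient. Join it to each $v\in I$ by an edge coloured $\alpha_v$. Colour each variable by its type and its value. Two states are equivalent exactly when the resulting coloured digraphs are isomorphic. This reduces to graph isomorphism, which is decidable in quasipolynomial time [1].

Conversely, take the disjoint union of two connected graphs on vertex sets $V_1$ and $V_2$, with one type and $r(x)=\sum_vx_v$. The states $1_{V_1}$ and $1_{V_2}$ are equivalent exactly when the graphs are isomorphic.

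(2) Here $U^*=V$. A vertex stabilizer in the automorphism group of the graph has index at most $n$, and it has no alternating composition factor of degree greater than $\Delta$ [13]. Babai and Pyber [3] prove that a permutation group of degree $n$ with the latter property has at least $2^{c_0n/\Delta}$ orbits on subsets. Each orbit of the full automorphism group contains at most $n$ of these, and $G^*$ is a subgroup of the full group. □

Canonical forms of graphs can also be computed in quasipolynomial time [2]. The construction in part 1 therefore gives the state map itself, without enumerating states or reading a transition probability.

## 6 Two Examples

**Example 1: virtual symmetries are needed.** Let the variables be Boolean machines with three contexts: *down*, *up* and *server*. The server is the lowest-numbered machine that is up. The reward is the number of machines that are up.

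States with equal reward have the same multiset of contexts. So $(V,\mathrm{Sym}(V))$ is a virtual symmetry, and the minimal image has $n+1$ states. Yet for $n=2$ and a generic table, no automorphism exchanges the states $10$ and $01$. Such an automorphism would fix $11$ and require $P(11,a,10)=P(11,a',01)$ for some $a,a'$. These are different polynomials in the table.

**Example 2: some control is needed.** Following Buchwalder [6], we merge two orbits of a group on eight points. Let $V$ consist of two copies of $\mathbb Z_4$, the second written with primes. Let $q=2$ and $\tau_v(x)=x_v$, with a single action. The transition operator is $N_\kappa$, where $\kappa$ consists of the two rows of the table.

Let $G$ translate the two copies by amounts of equal parity, and put

$$\xi(x)=(x_0-x_2)(x_1-x_3)(x_{0'}-x_{2'})(x_{1'}-x_{3'}).$$

Regard states as subsets. Then $\xi$ equals $(-1)^{i-j}$ on the set $\{i,i+1,j',(j+1)'\}$ and vanishes on all sets not of this form. Its level sets $O_+$ and $O_-$ are $G$-orbits of size eight. Let $B$ be the orbit partition of $G$ with these two orbits merged.

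The algebra $F(B)$ consists of the $G$-invariant functions orthogonal to $\xi$. Each factor of $\xi$ is an antisymmetric tensor in two variables, so $N_\kappa^{\mathsf T}\xi=(\det\kappa)^4\xi$. Also $N_\kappa$ commutes with $G$. Hence $N_\kappa$ preserves $F(B)$, and $B$ is stable for every table.

Let $\sigma$ fix every block of $B$. It preserves each copy of $\mathbb Z_4$ and its consecutive pairs. Write

$$\sigma\{0,1\}=\{k,k+1\},\quad \sigma\{0',1'\}=\{l',(l+1)'\},\quad \sigma(0)=i,\quad \sigma(0')=j'.$$

The blocks of $\{0,1,0'\}$, $\{0,0'\}$ and $\{0,0',1'\}$ give $k\equiv j\equiv i\equiv l\pmod 2$. So $\sigma$ keeps $\{0,1,0',1'\}$ in $O_+$, and the block $O_+\cup O_-$ is not an orbit of $G_B$. Blocks determine cardinality, so no variable can be discarded either. Thus $B$ is not of the form described in Theorem 1.

## 7 Other forms of Control and Special Tables

The pure setting does not require each variable to have its own controller.

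**Theorem 4:** Let each state have an arbitrary finite set of actions. Under $(x,a)$, let the variables move independently, with $v$ using row $k_v(x,a)$ of a generic table. Assume that the index $k_v(x,a)$ determines $x_v$ through a fixed map $\mathrm{val}$. If every state has an action under which all variables use different rows, then every pure-stable partition has the form $B(U,G)$.

**Proof:** In Lemma 1, substitute $\kappa_{\mathrm{val}(k)}$ for row $k$. Lemmas 2 and 4 are unchanged, and the hypothesis supplies a free action. For states in the same block, equation (2) equates row indices and hence values. So $B=\mathrm{Orb}\,B$. □

This can make a bounded number of local actions sufficient. Suppose that any two neighbourhoods of an undirected graph differ in at least $n^\varepsilon$ vertices. Give each vertex $b=\lceil4/\varepsilon\rceil$ binary switches. Let its row index record, for each switch, how many neighbours turn it on.

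Under uniformly random settings, two given vertices agree on one such count with probability at most $n^{-\varepsilon/2}$, by the bound on the central binomial coefficient. The expected number of pairs that agree on all counts is at most $\binom n2n^{-b\varepsilon/2}<1$. So Theorem 4 applies.

Genericity can also be dropped when the reward already reveals the census.

**Theorem 5:** In the model of Section 2, let $q=2$ and let the table be arbitrary. Suppose that each context has two unequal rows, and that $\ell(c)=\min_a\theta(c,a)(1)$ determines $\mathrm{val}(c)$. Then every mixed-stable partition on whose blocks $\sum_vx_v$ is constant equals $B(V,G)$ for some $G$.

Suppose further that the model is a network MDP on one undirected graph with one type. Suppose that, for a variable with value 1 and any given degree, $\ell$ strictly increases with the number of neighbours having value 1. Then $G$ consists of automorphisms of the graph.

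**Proof:** Each $\mu_v(x,t)(1)$ is a nonconstant affine function of $t_v$, so almost every mixed action is free. Let $G$ be the group of all permutations of $V$ that fix every block. For $x,x'$ in one block, apply Lemma 4 with $U=V$ and repeat the argument for equality in (3). This gives $\sigma\in G$ with $\ell(\tau_{\sigma v}(x'))=\ell(\tau_v(x))$ for all $v$. Since $\ell$ determines values, $x'=\sigma x$.

It also follows that $W(x)=\sum_{v:\,x_v=1}\ell(\tau_v(x))$ is $G$-invariant. Under the further hypotheses,

$$W(1_{\{u,v\}})-W(1_{\{u\}})-W(1_{\{v\}})$$

is positive when $u$ and $v$ are adjacent and zero otherwise. So $G$ preserves adjacency. □

For instance, consider the following concurrent version of the SysAdmin problem [11].

- A rebooted machine is up at the next step.
- Otherwise, a failed machine recovers with probability $0.05$.
- A working machine with $j$ of its $d$ neighbours up, if not rebooted, stays up with probability $0.45+0.5(1+j)/(1+d)$.
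- The reward is the number of working machines less a fixed cost per reboot.

On every undirected graph, the smallest image that respects independent play has exactly one state for each orbit of the graph's automorphism group on $S$.

## 8 Discussion

Ravindran and Barto treated symmetry reduction as a special case of model minimization. For generic factored MDPs with enough local control, the two produce the same state partitions once irrelevant variables are removed and virtual symmetries are allowed. For legible networks, ordinary automorphisms suffice. This explains why the symmetric image is so often minimal. It also shows that a search over general partitions gains nothing in these models, so further savings must come from a weaker notion of equivalence.

Our results classify the states of an image. Once those are known, two actions can be merged exactly when they have the same reward and block probabilities. We do not claim that every such merger of actions comes from a permutation.

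We have not settled the case of arbitrary homomorphisms with a fixed number of pure local actions and unrestricted sharing. Example 2 shows that one action is not enough, and Theorem 1 shows that $n$ are. We do not know whether two are enough, or whether any control is needed on an undirected network. It also remains open whether every approximate homomorphism is close to an approximate symmetry, with bounds that are useful for large $n$.
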